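# Online Linear Quadratic Control without Strong Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online control of a known noisy linear system under adversarial quadratic costs, when the learner must compete with *every* stable linear policy rather than with a strongly stable subclass. We show that the minimax regret is governed by the Hölder exponent $\alpha$ of the value of the steady-state SDP as a function of its cost matrix. Whenever $\alpha<1/2$ the regret is $\Theta(T^{1-\alpha})$, and an efficient algorithm attains it. This gives the rate for every controllable system of dimension $d\ge3$. With one input it is $\Theta(T^{1-1/(2m)})$ for an explicit $m\in\{d-1,d\}$. With two or more inputs it is $\Theta(T)$, unless the state matrix is zero. Linear regret disappears once gains are bounded: against stable policies of bounded gain, however slowly they mix, we obtain regret $\widetilde O(T^{1-1/(2d)})$ in every stabilizable system.

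## 1 Introduction

In online linear quadratic (LQ) control, a learner steers a known linear system that is perturbed by Gaussian noise. Its cost is quadratic in the state and the control, and the cost matrices of each round are revealed only after it acts. Cohen et al. (2018) introduced this problem and gave algorithms with $O(\sqrt T)$ regret. Their benchmark is the class of $(\kappa,\gamma)$-strongly stable policies, which have bounded gain and mix at a prescribed rate. The restriction enters their method as a trace bound in a semidefinite program (SDP) over steady-state covariances.

The restriction can exclude the policy that one would most like to have used. When the costs are nearly singular, the best stable policy in hindsight may mix very slowly or have a very large gain. It is strongly stable for some $\kappa$ and $\gamma$, but these depend on the cost sequence, and the resulting bound may be vacuous. What is the regret if the word "strongly" is dropped?

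Our main result is that the answer can be read off the same SDP. Delete the trace bound, and let $V(L)$ be the optimal value for the cost matrix $L$. The largest increase $V(L+\varepsilon I)-V(L)$ over bounded $L$ has order $\varepsilon^\alpha$, for an exponent $\alpha$ determined by the system. We prove that the minimax regret is $\Theta(T^{1-\alpha})$ when $\alpha<1/2$, and $\widetilde\Theta(\sqrt T)$ when $\alpha=1/2$. We then compute $\alpha$. For a controllable system $(A,B)$ with $d\ge3$ states and $k$ inputs, the minimax regret is

$$
\begin{cases}
\Theta\big(T^{1-1/(2d)}\big) & k=1,\ \ \det(\zeta I-A)=(\zeta\pm1)^d,\\
\Theta\big(T^{1-1/(2d-2)}\big) & k=1,\ \text{ any other } A,\\
\Theta(T) & k\ge2,\ \ A\ne0,\\
0 & A=0 .
\end{cases}
$$

For example, the rate is $T^{3/4}$ for a delay line of length three and $T^{5/6}$ for a chain of three integrators. Adding a second actuator to either system makes sublinear regret impossible.

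Our second result separates the two requirements in strong stability. If the gain of the comparator is bounded, no assumption on its mixing is needed: regret $\widetilde O(T^{1-1/(2d)})$ is attainable with any number of inputs. This exponent cannot be improved in general.

The intuition for the exponents is as follows. A singular cost can reward a policy for placing $m$ closed-loop poles near one point of the unit circle. At distance $a$ from the circle, the policy pays about $a$ per round above the optimum, and its state has variance about $a^{1-2m}$. The adversary can charge for all of this variance in one unannounced round. Balancing $aT$ against $a^{1-2m}$ gives $T^{1-1/(2m)}$.

A matching algorithm may therefore have regret only of the order of its own largest one-round cost. It can afford neither to wait for its policies to mix nor to reset the system repeatedly. We use the Hölder continuity of $V$ to show that the regularized leader is expensive only in rounds that substantially change the cumulative cost matrix, and that such rounds are few. We also need a way to damp the slow modes of an arbitrary stable policy while barely raising its cost, simultaneously for all cost matrices and all rounds.

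### 1.1 Related Work

The benchmark of Cohen et al. (2018), or a similar uniform decay condition, was retained in the extension to adversarial disturbances (Agarwal et al., 2019a) and in the polylogarithmic bounds for strongly convex costs (Agarwal et al., 2019b; Simchowitz, 2020). Akbari et al. (2019) do compete with all stable policies, using Riccati updates on the cumulative costs. They obtain $O(\log T)$ regret assuming bounded iterates and $Q_t,R_t\succeq\mu I$ for a fixed $\mu>0$. The latter makes the best steady-state policy strongly stable, so the effects studied here do not arise.

The closest work on general benchmarks is that of Xu (2026). For globally Lipschitz convex costs, it shows that online control is equivalent to an online problem with switching costs. It gives rates for $\ell_1$ balls of responses with a fixed radius, and for linear policies with a fixed decay margin. Its logarithmic rates require strong convexity and a Lipschitz bound along the trajectories. In our problem the radius, the margin, the curvature and the Lipschitz constant all lack a uniform bound. We use Xu's counterfactual tracking to turn a changing reference into controls (Lemma 2.1). In Section 6 we also use the idea of paying for movement with the gain from averaging (Xu, 2026; van der Hoeven et al., 2022), and a second-order correction in the manner of Cesa-Bianchi et al. (2007).

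Regret that is uniform over unbounded comparators has been studied in online regression (Gaillard et al., 2019; Chen et al., 2026). Our potential argument descends from the analyses of ridge-type forecasters by Vovk (2001) and Azoury and Warmuth (2001).

The sensitivity of singular LQ problems is a classical subject. Trentelman (1987) proves continuity of the optimal cost along monotone families of weights. Failure of continuity under general perturbations, and fractional rates of stability, are known phenomena for Riccati equations (Stoorvogel and Saberi, 1996; Ran and Rodman, 1997). We need the worst-case rate over all costs for a fixed system, and derive it directly. To our knowledge, its connection with regret is new.

## 2 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|M\|$ for the operator norm of a matrix. The symbol $\int$ denotes the average over the unit circle $|\zeta|=1$. Positive constants $c,C$ may change from line to line. They, and the constants in asymptotic notation, depend only on the system, and on $\kappa$ wherever a gain bound $\kappa$ is assumed.

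### 2.1 Linear Quadratic Control

The state $x_t\in\mathbb R^d$ and the control $u_t\in\mathbb R^k$ obey

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\quad u_0=0,$$

where the $w_t\sim\mathcal N(0,W)$ are independent and $W\succ0$. Put $z_t=(x_t,u_t)$ and $n=d+k$. A policy $u=Kx$ is *stable* if $A+BK$ has spectral radius below one. We assume that a stable policy exists, and fix one, $K_0$.

A *cost matrix* is a matrix $\operatorname{diag}(Q,R)\succeq0$ with blocks of sizes $d$ and $k$. We use the following standard fact (Bertsekas, 1995). For a cost matrix $H=\operatorname{diag}(Q,R)\succ0$, the Riccati equation provides $P\succ0$ and a stable $K_H$ such that, for all real or complex $z=(x,u)$,

$$z^*Hz+(Ax+Bu)^*P(Ax+Bu)-x^*Px=(u-K_Hx)^*(R+B^\top PB)(u-K_Hx).\tag{1}$$

Summing (1) along noiseless trajectories of $K_0$ gives $P\preceq c_0\|H\|I$, with $c_0$ independent of $H$.

### 2.2 Problem Setting

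Let $\mathcal L$ be the set of cost matrices of trace at most one. An adversary fixes $L_1,\dots,L_T\in\mathcal L$ in advance. The learner knows $A,B,W$ and $T$. In round $t$ it sees $x_t$, chooses $u_t$ by any possibly randomized rule based on the history, and then sees $L_t$. The cost of an algorithm or policy is $J_T=\mathbb E\sum_{t=1}^Tz_t^\top L_tz_t$. We study

$$\mathcal R_T=\inf_{\mathcal A}\ \sup_{L_1,\dots,L_T}\Big(J_T(\mathcal A)-\inf_{K\text{ stable}}J_T(K)\Big).$$

Apart from the benchmark and the scaling of costs, this is the setting of Cohen et al. (2018). They take the costs to be positive definite, and our lower bounds hold under that restriction too.

### 2.3 Responses

We describe policies by their response to noise, as in system level synthesis (Anderson et al., 2019). A *response* is a series $\Phi(\zeta)=\sum_{i\ge0}\Phi_i\zeta^i$ with square-summable coefficients in $\mathbb R^{n\times d}$ such that

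$$\big([I\ \ 0]-\zeta[A\ \ B]\big)\Phi(\zeta)=W^{1/2}.\tag{2}$$

Responses form a closed affine set. Each one generates a trajectory of the system,

$$z_t(\Phi)=(x_t(\Phi),u_t(\Phi))=\sum_{i<t}\Phi_iW^{-1/2}w_{t-1-i},$$

which the learner can compute in round $t$. The trajectory of a stable policy $K$ is generated by

$$\Phi^K(\zeta)=\begin{pmatrix}I\\K\end{pmatrix}\big(I-\zeta(A+BK)\big)^{-1}W^{1/2}.$$

We abbreviate $\Phi^\circ=\Phi^{K_0}$. Define

$$\|\Phi\|_{L,t}^2=\sum_{i<t}|L^{1/2}\Phi_i|^2,\qquad \|\Phi\|_L=\|\Phi\|_{L,\infty},\qquad\|\Phi\|=\|\Phi\|_I .$$

The expected cost of $\Phi$ in round $t$ is $f_t(\Phi)=\|\Phi\|^2_{L_t,t}$. The optimal steady-state cost is

$$V(L)=\inf_{K\text{ stable}}\|\Phi^K\|_L^2=\inf_{\Phi}\|\Phi\|_L^2 .$$

To see that the infima agree, sum (1) along a response. For $H\succ0$ this shows that $\Phi^{K_H}$ minimizes $\|\Phi\|_H^2$, with value $\operatorname{Tr}(PW)$. For singular $L$, each infimum is the decreasing limit of its values at $L+\delta I$ as $\delta\downarrow0$.

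The function $V$ is monotone, homogeneous and superadditive. In particular,

$$s\mapsto V(sL+\varepsilon I)-V(sL)\quad\text{is nondecreasing for } s\ge0.\tag{3}$$

Note also that $\inf_KJ_T(K)\le V(\sum_tL_t)$.

Both of our algorithms choose a response $\Phi^t$ as a function of $L_1,\dots,L_{t-1}$, and track it as in Xu (2026):

$$u_t=u_t(\Phi^t)+K_0\big(x_t-x_t(\Phi^t)\big).\tag{4}$$

**Lemma 2.1.** Let $\Delta_t=\Phi^t-\Phi^{t+1}$. There is a constant $\theta\in(0,1)$ such that the controller (4) satisfies

$$J_T\le\sum_{t\le T}f_t(\Phi^t)+C\sum_{s<t\le T}\theta^{t-s}\sqrt{f_t(\Phi^t)}\,\|\Delta_s\|+C\sum_{s<T}\|\Delta_s\|^2 .$$

This proof, and the others omitted from the main text, are in Appendix A.

## 3 Damping

In this section we show how to suppress the slow modes of a stable policy. The idea is to blend its response with $\Phi^\circ$ through a scalar causal filter that nearly vanishes close to the slow poles.

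**Definition 3.1 (Damping).** Fix $\Lambda\ge2$ and put $b=1-1/\Lambda$. For a stable $K$ with closed-loop eigenvalues $\lambda_1,\dots,\lambda_d$, and for $a\ge0$, let

$$G(\zeta)=\sum_{j=1}^d(1-\lambda_j\zeta)^{-b},\qquad D^K_a\Phi=\Phi^\circ+e^{-aG}(\Phi-\Phi^\circ),$$

where powers are taken on the principal branch.

The function $G$ is analytic near the closed unit disk and has real Taylor coefficients. By (2), $D^K_a$ therefore maps responses to responses. Moreover, $D^K_aD^K_{a'}=D^K_{a+a'}$. Since $1/b\le1+2/\Lambda$, we have

$$x^{1/b}\le e^8x\qquad\text{for }1\le x\le e^{4\Lambda}.\tag{5}$$

**Lemma 3.2.** Let $K$ be stable.

(i) For every response $\Phi$, every $L\in\mathcal L$, and all $t$ and $a\ge 0$,
$$\|D_a^K\Phi\|_{L,t}^2\le\|\Phi\|_{L,t}^2+C\Lambda^2a.$$

(ii) If $\|K\|\le\kappa$ and $e^{-\Lambda}\le a\le1$, then $\|D_a^K\Phi^K\|^2\le C\Lambda^{2d}a^{1-2d}$.

*Proof.* On the unit circle put $h=\operatorname{Re}G$, $g=e^{-aG}$ and $r=\min_j|1-\lambda_j\zeta|$. Each term of $G$ has argument at most $b\pi/2$ in absolute value, and $\cos(b\pi/2)\ge1/\Lambda$. Hence

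$$\Lambda h\ge\max\{|G|,r^{-b}\},\qquad\int h=G(0)=d .$$

Integrating the derivative of $s\mapsto e^{-sG}$ over $[0,a]$ gives

$$|1-g|\le\frac{|G|}{h}\big(1-e^{-ah}\big)\le\Lambda(1-|g|).$$

For (i), let $y$ consist of the first $t$ terms of $L^{1/2}\Phi$, and let $y^\circ=L^{1/2}\Phi^\circ$. The first $t$ coefficients of $L^{1/2}D^K_a\Phi$ agree with those of $gy+(1-g)y^\circ$. By convexity of the square,

$$|gy+(1-g)y^\circ|^2\le\big(|g||y|+(1-|g|)\Lambda|y^\circ|\big)^2\le|y|^2+ah\Lambda^2|y^\circ|^2 .$$

Since $y^\circ$ is uniformly bounded on the circle, integration and Parseval's identity give the claim.

For (ii), Cramer's rule gives $|\Phi^K|\le Cr^{-d}\le C(\Lambda h)^{d/b}$. Therefore

$$\int|g\Phi^K|^2\le C\Lambda^{2d/b}\,\sup_{x>0}\big(x^{2d/b-1}e^{-2ax}\big)\int h\le Ca(\Lambda/a)^{2d/b}.$$

Now apply (5). The remaining part of the response, $(1-g)\Phi^\circ$, is bounded. ∎

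A slow comparator may never approach its own steady state within the horizon. Nevertheless, it cannot stay much cheaper than the *optimal* steady state for long. The next lemma assumes no bound on gain or mixing time.

**Lemma 3.3.** For every stable $K$, every $L\in\mathcal L$ and every integer $\tau\ge2$,

$$\|\Phi^K\|_{L,\tau}^2\ge V(L)-C\,\frac{\log^6\tau}{\tau}.$$

## 4 The SDP without a Trace Bound

The relaxation of Cohen et al. (2018) has value

$$V_\nu(L)=\min\big\{\operatorname{Tr}(L\Sigma):\ \Sigma\succeq0,\ \ \Sigma_{xx}=[A\ \ B]\Sigma[A\ \ B]^\top+W,\ \ \operatorname{Tr}\Sigma\le\nu\big\}.$$

They show that the steady-state covariance of a stable policy is feasible for large $\nu$, and that each feasible point dominates the covariance of a stable linear policy (their Lemma 4.1 and Theorem 4.2). Thus $V$ is the value of this program with its last constraint deleted.

### 4.1 The Hölder exponent

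Define

$$\omega(\varepsilon)=\sup_{L\in\mathcal L}\big(V(L+\varepsilon I)-V(L)\big).$$

This function measures the price of the trace bound. Indeed, $V(L+\varepsilon I)=\inf_\nu(V_\nu(L)+\varepsilon\nu)$, so

$$T\omega(1/T)=\sup_{L\in\mathcal L}\ \inf_\nu\Big(\nu+T\big(V_\nu(L)-V(L)\big)\Big).$$

We recall two facts from real algebraic geometry (Bochnak et al., 1998). Finite infima and suprema of semialgebraic families are semialgebraic. A positive semialgebraic function on $(0,1]$ is asymptotic at zero to $c\varepsilon^\alpha$ for some rational $\alpha$. These apply to $\omega$, which is nondecreasing and satisfies $\varepsilon V(I)\le\omega(\varepsilon)\le2V(I)$ on $(0,1]$. This justifies the following definition.

**Definition 4.1.** The *Hölder exponent* of the system is the number $\alpha\in[0,1]$ for which $c\varepsilon^\alpha\le\omega(\varepsilon)\le C\varepsilon^\alpha$ on $(0,1]$.

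**Theorem 4.2.** Let $(A,B)$ be controllable, and let $\chi(\zeta)=\det(\zeta I-A)$.

(i) Suppose $k=1$ and $d\ge2$. Put $m=d$ if $\chi=(\zeta\pm1)^d$, and $m=d-1$ otherwise. Then $\alpha=1/(2m)$.

(ii) Suppose $k\ge2$, $d\ge3$ and $A\ne0$. Then $\alpha=0$.

### 4.2 A single input

*Proof of Theorem 4.2(i).* Let $v(\zeta)=\operatorname{adj}(\zeta I-A)B$ and $N=(v,\chi)$. By controllability, the entries of $v$ form a basis of the real polynomials of degree below $d$. In particular, $|v|$ and $|N|$ are bounded above and away from zero on the circle.

The characteristic polynomial of $M=A+BK$ is $\chi_K=\chi-Kv$. Its coefficients are bounded when $K$ is stable, so the stable policies form a bounded set. For stable $K$ it follows that

$$c\int|\chi_K|^{-2}\le\|\Phi^K\|^2\le C\int|\chi_K|^{-2}.$$

The upper bound is Cramer's rule. The lower bound uses $W\succ0$ and $(\zeta I-M)^{-1}B=v/\chi_K$.

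Fix $L\in\mathcal L$ and $\varepsilon\in(0,1]$. Put $H=L+\varepsilon I$, $K=K_H$ and $E(\varepsilon)=\|\Phi^K\|^2$. Since $Av+B\chi=\zeta v$, substituting $z=N(\zeta)$ in (1) yields the classical return difference identity

$$N^*HN=g\,|\chi_K|^2\qquad(|\zeta|=1).$$

Here $g$ is the scalar weight on the right side of (1), and $0<g\le C$. Consequently

$$cg\int\frac1{N^*LN+\varepsilon}\le E(\varepsilon)\le C\int\frac1{N^*LN+\varepsilon}.\tag{6}$$

Using $\Phi^K$ as a candidate for the costs $L+2\varepsilon I$ and $L$ gives

$$V(L+2\varepsilon I)-V(L+\varepsilon I)\le\varepsilon E(\varepsilon)\le V(L+\varepsilon I)-V(L).\tag{7}$$

We first bound $\omega$ from above. By (3), we may assume that $L=\operatorname{diag}(Q,R)$ has trace one. Then either $R\ge1/2$, or $Q\succeq qq^\top/(2d)$ for a unit vector $q$. Hence $N^*LN\ge c|p|^2$, where $p=\chi$ or $p=q^\top v$. Let $Z$ be the set of roots of $p$. We claim that, on the circle,

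$$|p(\zeta)|\ge c\min\{1,\operatorname{dist}(\zeta,Z)\}^m .$$

For the fixed polynomial $\chi$, this holds because its roots on the circle have multiplicity at most $m$: a root of multiplicity $d$ must be real. Next write $q^\top v=p_0\prod_j(\zeta-\zeta_j)$, with at most $d-1$ factors. Its coefficient vector has norm at least $c$, so $|p_0|\prod_j\max\{1,|\zeta_j|\}\ge c$. The claim follows from

$$|\zeta-\zeta_j|\ge\tfrac12\max\{1,|\zeta_j|\}\min\{1,|\zeta-\zeta_j|\}.$$

The part of the circle within distance $s$ of $Z$ has measure at most $Cs$. Thus (6) gives $\varepsilon E(\varepsilon)\le C\varepsilon^{1/(2m)}$. Summing the left inequality in (7) over $\varepsilon/2,\varepsilon/4,\dots$ shows that $\omega(\varepsilon)\le C\varepsilon^{1/(2m)}$.

For the lower bound, take $L=\operatorname{diag}(0,1)$ if $m=d$. Otherwise take $L=\operatorname{diag}(qq^\top,0)$, where $q$ is a unit vector with $q^\top v$ proportional to $(\zeta-1)^{d-1}$. In both cases $N^*LN$ is a positive multiple of $|\zeta\pm1|^{2m}$. Since $|\chi_K|\le2^d$, the return difference identity gives $g\ge c$. Now (6) and (7) yield $\omega(\varepsilon)\ge\varepsilon E(\varepsilon)\ge c\varepsilon^{1/(2m)}$. ∎

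### 4.3 Several inputs

With a second input, a policy of gain $1/\delta$ can exploit a perturbation of size $\delta$ in the cost and remain stable. This makes $V$ discontinuous.

*Proof of Theorem 4.2(ii).* We construct cost matrices $L_\delta\to L_0$ with

$$\limsup_{\delta\downarrow0}V(L_\delta)<V(L_0).\tag{8}$$

This suffices. After a common rescaling they lie in $\mathcal L$, and for each $\varepsilon>0$ we eventually have $L_\delta+\varepsilon I\succeq L_0$. So $\omega(\varepsilon)$ is at least the rescaled gap in (8).

We take $L_\delta=\operatorname{diag}(q_\delta q_\delta^\top,r_\delta r_\delta^\top)$, where $q_\delta\to q$ and $r_\delta\to r=B^\top q$. Every stable $K$, with $M=A+BK$, satisfies $q^\top M-r^\top K=q^\top A$. Therefore

$$\|\Phi^K\|_{L_0}^2\ge q^\top Wq+|r^\top KW^{1/2}|^2+|q^\top MW^{1/2}|^2\ge q^\top Wq+\tfrac12|q^\top AW^{1/2}|^2 .$$

On the other hand, $V(L_\delta)\le q_\delta^\top Wq_\delta$ if some stable $K_\delta$ satisfies

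$$q_\delta^\top(A+BK_\delta)=0,\qquad r_\delta^\top K_\delta=0.\tag{9}$$

Thus (9) and $q^\top A\ne0$ together imply (8). We arrange both in the first three of the following cases.

*Case 1: $Be=0$ for a unit vector $e$.* By pole placement, choose $K'$ with $A+BK'$ nilpotent. Let $q'\neq0$ be a left null vector of this matrix. Controllability implies $B^\top q'\ne0$. For $q$ near $q'$, the policy

$$K=K'-B^\top qq^\top(A+BK')/|B^\top q|^2$$

is stable and satisfies $q^\top(A+BK)=0$. Since $A\ne0$, we can choose such a $q$ with $q^\top A\ne0$. Set $q_\delta=q$, $r_\delta=r+\delta e$ and $K_\delta=K-er_\delta^\top K/\delta$. Then $BK_\delta=BK$ and $r_\delta^\top e=\delta$, so (9) holds.

*Case 2: $B$ is injective and $k<d$.* After a feedback and linear changes of state and input, the noiseless system consists of $k$ shift registers fed by inputs $v_1,\dots,v_k$ (Brunovský, 1970). One of them, say the first, has length at least two. Thus there are state coordinates $\xi_1,\xi_2,\xi_3$ whose next values are $\xi_2,v_1,v_2$, respectively.

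Define $q^\top x=\xi_1$ and $q_\delta^\top x=\xi_1+\delta\xi_3$. Then $r=0$ and $q^\top A\ne0$, and we set $r_\delta=0$. Let $K_\delta$ play $v_2=-\xi_2/\delta$ and $v_j=0$ for $j\neq 2$. The first register empties, and then so do the others, so the closed loop is nilpotent. It satisfies (9).

*Case 3: $B$ is invertible and $A$ is not a multiple of $I$.* Since $d\ge3$, we can choose $q$ and $p$ so that $q,A^\top q,p$ are independent. Set $q_\delta=q+\delta p$ and $r_\delta=r$. Let $M^\top$ send $q$ to $A^\top q$, and let it vanish on $A^\top q$, on $q_\delta$, and on a complement of the span of these three vectors. Then $M^2=0$, and $K_\delta=B^{-1}(M-A)$ satisfies (9).

*Case 4: $B$ is invertible and $A=aI$ with $a\ne0$.* Take independent $q,p$, and set $q_\delta=q+\delta p$ and $r_\delta=r$. For $|\mu|<1$, let $M^\top q=\mu q$, and let $M^\top$ vanish on $q_\delta$ and on a complement of $\operatorname{span}(q,p)$. The stable policy $B^{-1}(M-A)$ shows that

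$$V(L_\delta)\le q_\delta^\top Wq_\delta+\frac{(a-\mu)^2}{1-\mu^2}\,q^\top Wq .$$

Let $\mu\to a$ if $|a|\le1$, and take $\mu=1/a$ otherwise. This gives $\limsup V(L_\delta)\le\max\{1,a^2\}\,q^\top Wq$.

Under $L_0$, the pair $(q^\top x,r^\top u)$ follows the scalar system $(a,1)$ with unit cost weights. Its Riccati solution is $P=(a^2+\sqrt{a^4+4})/2$. Hence $V(L_0)\ge Pq^\top Wq$, and $P>\max\{1,a^2\}$ proves (8). ∎

## 5 Competing with All Stable Policies

> **Algorithm 1: Tracking the Leader**
>
> Set $\tau=\lceil\sqrt T\rceil$ and $H_1=I$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and recover $w_{t-1}$.
> 2. Compute $K_t=K_{H_t}$ from the Riccati equation, and let $\Phi^t=\Phi^{K_t}$.
> 3. Play the control (4), and observe $L_t$.
> 4. Set $H_{t+1}=H_t+L_t$ if $t>\tau$, and $H_{t+1}=H_t$ otherwise.

Algorithm 1 follows the leader on the SDP, with the trace bound replaced by a trace penalty. Round $t$ takes one Riccati solve and $O(t)$ matrix-vector products. The algorithm does not need to know $\alpha$. It discards the first $\tau$ costs because, in those rounds, a slow comparator may pay far less than its steady-state cost.

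**Theorem 5.1.** The regret of Algorithm 1 against all stable policies is $O(T^{1-\alpha})$ if $\alpha<1/2$, and $O(\sqrt T\log^6T)$ if $\alpha\ge1/2$.

*Proof.* Put $\beta=\max\{1-\alpha,1/2\}$, so that $\omega(\varepsilon)\le C\varepsilon^{1-\beta}$ on $(0,1]$. Sums below run over $\tau<t\le T$. Define

$$S=\sum_tL_t,\qquad\ell_t=\|\Phi^t\|^2_{L_t},\qquad\sigma_t=\operatorname{Tr}(H_t^{-1}L_t).$$

Then $f_t(\Phi^t)\le\ell_t$, $\sigma_t\le1$ and $L_t\preceq\sigma_tH_t$.

We begin with the steady-state costs of the leaders. Since $\Phi^t$ minimizes $\|\cdot\|_{H_t}$ over an affine set, it is $H_t$-orthogonal to every difference of responses. Expanding $\|\Phi^t\|_{H_{t+1}}^2$ in two ways gives

$$\ell_t=V(H_{t+1})-V(H_t)+\|\Delta_t\|_{H_{t+1}}^2.\tag{10}$$

Orthogonality also gives

$$\|\Delta_t\|^2_{H_{t+1}}=\langle\Phi^t,\Delta_t\rangle_{H_{t+1}}=\langle\Phi^t,\Delta_t\rangle_{L_t}\le\sqrt{\sigma_t\ell_t}\,\|\Delta_t\|_{H_{t+1}},$$

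and hence

$$\|\Delta_t\|^2\le\|\Delta_t\|_{H_{t+1}}^2\le\sigma_t\ell_t.\tag{11}$$

The main step is that Hölder continuity bounds $\ell_t$ in terms of $\sigma_t$.

**Lemma 5.2.** For all $t>\tau$, we have $\ell_t\le C(T\sigma_t)^\beta$.

*Proof.* Drop the index $t$, and let $T'=T+n\ge\operatorname{Tr}H$. If $\sigma T'<1$, then $\ell\le\sigma V(H)\le\sigma T'V(I)$, which suffices. Otherwise, every response $\Phi+\Delta$ satisfies

$$\|\Phi+\Delta\|_{H+L/\sigma}^2\ge V(H)+\frac{\|\Delta\|_L^2+\|\Phi+\Delta\|_L^2}{\sigma}\ge V(H)+\frac{\ell}{2\sigma},$$

by orthogonality and $H\succeq L/\sigma$. Since $L\preceq I$, it follows that

$$\ell\le2\sigma\big(V(H+I/\sigma)-V(H)\big)\le2\sigma T'\,\omega\big(1/(\sigma T')\big)\le C(\sigma T')^\beta .\qquad∎$$

The $\sigma_t$ are controlled by a potential argument.

**Lemma 5.3.** For $p>1$ we have $\sum_t\sigma_t^p\le2^pn/(p-1)$. Moreover, $\sum_t\sigma_t\le2n\log(1+T)$.

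Summing (10), and using (11) and Lemma 5.2, we obtain

$$\sum_t\ell_t\le V(S+I)+CT^\beta\sum_t\sigma_t^{1+\beta}\le V(S)+T\omega(1/T)+CT^\beta\le V(S)+CT^\beta .$$

Likewise, $\sum_t\|\Delta_t\|^2\le CT^\beta$. For $\tau<s<t$, the cross terms in Lemma 2.1 satisfy

$$\sqrt{\ell_t}\,\|\Delta_s\|\le CT^\beta\sigma_t^{\beta/2}\sigma_s^{(1+\beta)/2}\le CT^\beta\big(\sigma_t^{\beta+1/2}+\sigma_s^{\beta+1/2}\big).$$

For $s\le\tau$ we have $\Delta_s=0$ and $f_s(\Phi^s)\le V(I)$. Lemma 2.1 therefore gives

$$J_T(\mathcal A)\le V(S)+CT^\beta\Big(1+\sum_t\sigma_t^{\beta+1/2}\Big).$$

By Lemma 5.3, the last sum is $O(1)$ if $\beta>1/2$, and $O(\log T)$ if $\beta=1/2$.

Finally, apply Lemma 3.3 to $S/T\in\mathcal L$. For every stable $K$,

$$J_T(K)\ge\sum_t\|\Phi^K\|_{L_t,\tau}^2=\|\Phi^K\|_{S,\tau}^2\ge V(S)-C\sqrt T\log^6T .$$

Subtracting proves the theorem. ∎

### 5.1 A matching lower bound

The adversary repeats one cost matrix, and may at any time replace it with a single charge on the whole state and control.

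**Theorem 5.4.** If $\alpha<1$, then $\mathcal R_T\ge cT^{1-\alpha}$ for all large $T$. This remains true when all costs must be positive definite.

*Proof.* Fix $0<\mu\le\min\{1/2,1/(4nc_0)\}$, to be chosen later, and let $T\ge1/\mu$. Choose $L'\in\mathcal L$ that attains at least half of the supremum defining $\omega(1/T)$. Put $L=\mu L'$ and $\varphi(s)=V(TL+sI)-V(TL)$. By homogeneity,

$$\varphi(\mu)\ge c\mu T^{1-\alpha},\qquad\varphi(1)\le\mu T\,\omega\big(1/(\mu T)\big)\le C(\mu T)^{1-\alpha},\tag{12}$$

with constants independent of $\mu$.

We use $T+1$ cost sequences. The *quiet* sequence is $L$ before round $T$ and zero in round $T$. For $1\le s\le T$, sequence $s$ is $L$ before round $s$, is $I/(2n)$ in round $s$, and is zero afterwards.

Suppose an algorithm has regret at most $\bar R\in[0,\infty)$ on all of them. Let $z_t$ be its trajectory on the quiet sequence, and let $e_t=\mathbb E|z_t|^2$. On sequence $s$, the trajectory through round $s$ has the same law as on the quiet sequence. In particular, each $e_s$ is finite.

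Taking expectations in (1) and summing over $0\le t<s$ gives

$$\sum_{t<s}\mathbb E\,z_t^\top Hz_t\ge sV(H)-c_0\|H\|e_s\tag{13}$$

for every cost matrix $H\succ0$. Passing to the limit from $H+\delta I$ extends this to $H\succeq0$.

On sequence $s$, the benchmark is at most $V(sL+I)$. By (13) and (3),

$$\bar R\ge sV(L)-c_0\mu e_s+\frac{e_s}{2n}-V(sL+I)\ge\frac{e_s}{4n}-\varphi(1).$$

Thus the algorithm obeys a trace bound in every round: $e_s\le\nu:=4n(\bar R+\varphi(1))$.

On the quiet sequence, the benchmark is at most $TV(L)$. Apply (13) with $s=T$ and $H=L+\mu I/T$, and subtract the contribution of $\mu I/T$, which is at most $\mu\nu$. This gives

$$\bar R\ge\varphi(\mu)-(2c_0+1)\mu\nu .$$

Together with (12), it yields

$$(1+C\mu)\bar R\ge\big(c\mu-C\mu^{2-\alpha}\big)T^{1-\alpha}.$$

Since $\alpha<1$, a small enough constant $\mu$ proves the bound.

To make the costs positive definite, add $\delta I$ to every matrix in every sequence. For small $\delta$ they remain in $\mathcal L$, and each of the finitely many bounds on the benchmark rises by at most one. The lower bounds on the learner's cost remain valid, so the argument goes through with $\bar R+1$ in place of $\bar R$. ∎

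**Corollary 5.5.** For every stabilizable system, $\mathcal R_T=\Theta(T^{1-\alpha})$ if $\alpha<1/2$, and $\mathcal R_T=\widetilde\Theta(\sqrt T)$ if $\alpha=1/2$. In particular, let $(A,B)$ be controllable with $d\ge3$. Then:

- if $k=1$, then $\mathcal R_T=\Theta(T^{1-1/(2m)})$, with $m$ as in Theorem 4.2;
- if $k\ge2$ and $A\ne0$, then $\mathcal R_T=\Theta(T)$;
- if $A=0$, then $\mathcal R_T=0$.

*Proof.* Combine Theorems 4.2, 5.1 and 5.4, noting that $m\ge2$ when $d\ge3$. If $A=0$, every algorithm has $\mathbb E\,x_tx_t^\top\succeq W$, and the stable policy $K=0$ attains equality at no control cost. ∎

We do not determine the logarithmic factor at $\alpha=1/2$, or the exact rate when $\alpha>1/2$.

## 6 Policies of Bounded Gain

The policies constructed in Section 4.3 have unbounded gain. In this section we show that linear regret requires such policies. Let $\Pi_\kappa$ be the set of all stable $K$ with $\|K\|\le\kappa$, and assume that it is nonempty.

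Let $T\ge4$, $\Lambda=\lceil\log T\rceil$ and $\beta=1-1/(2d)$. Let $\Pi'\subset\Pi_\kappa$ be a $T^{-3d-3}$-net of size $T^{O(1)}$. Our experts are the responses

$$\mathcal F=\big\{D^K_a\Phi^K:\ K\in\Pi',\ \ a\in\{1,\tfrac12,\tfrac14,\dots\},\ \ a>\tfrac12T^{-1/(2d)}\big\}.$$

By Lemma 3.2(ii), we can fix $\nu=C\Lambda^{2d}T^\beta$ so that $\|\Psi\|^2\le\nu$ for all $\Psi\in\mathcal F$.

> **Algorithm 2: Averaging Damped Policies**
>
> Parameter: $\eta>0$. Let $\pi_1$ be uniform on $\mathcal F$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and recover $w_{t-1}$.
> 2. Let $\Phi^t=\sum_\Psi\pi_t(\Psi)\Psi$. Play the control (4), and observe $L_t$.
> 3. With $g_t=f_t+f_t^2/\nu$, set $\pi_{t+1}(\Psi)\propto\pi_t(\Psi)\exp(-\eta g_t(\Psi)/\nu)$.

The number of experts is polynomial in $T$, with an exponent that depends on $d$ and $k$.

**Theorem 6.1.** For a small enough constant $\eta$, Algorithm 2 satisfies

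$$J_T(\mathcal A)-\inf_{K\in\Pi_\kappa}J_T(K)=O\big(T^{1-1/(2d)}\log^{2d+1}T\big).$$

The exponent is optimal for every $d\ge2$. Indeed, take a controllable single-input system with $\chi=(\zeta-1)^d$. Its stable policies all lie in one $\Pi_\kappa$, and Theorems 4.2 and 5.4 apply.

*Proof.* We start from a bound in which the comparator pays for the squares of its costs.

**Lemma 6.2.** For a small enough constant $\eta$ and every $\Psi\in\mathcal F$,

$$J_T(\mathcal A)\le\sum_{t=1}^Tf_t(\Psi)+\frac1\nu\sum_{t=1}^Tf_t(\Psi)^2+\frac\nu\eta\log|\mathcal F| .$$

Apply it to a minimizer $\Psi^\star=D_a^K\Phi^K$ of $\sum_tf_t$ over $\mathcal F$. The third term is $O(\nu\log T)$.

We next bound the first term. For a policy in $\Pi_\kappa$ with closed-loop matrix $M$, Cramer's rule gives $\|(I-\zeta M)^{-1}\|\le CT^d$ on $|\zeta|=1-1/(2T)$. By Cauchy's estimate, $\|M^i\|\le CT^d$ for $i\le T$. The identity

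$$M^i-\tilde M^i=\sum_{j<i}M^j(M-\tilde M)\tilde M^{i-1-j}$$

then shows that $J_T$ is $CT^{3d+3}$-Lipschitz on $\Pi_\kappa$. Passing to the net thus costs $O(1)$. By Lemma 3.2(i), damping with the smallest allowed parameter costs $O(\Lambda^2T^\beta)$. Hence

$$\sum_tf_t(\Psi^\star)\le\inf_{K'\in\Pi_\kappa}J_T(K')+C\nu .$$

For the second term, we show that the best expert cannot have many expensive rounds, since further damping would then improve it. Let $E$ be the set of its $j$ most expensive rounds. Let $a'$ be the largest power of $1/2$ not exceeding $(j/T)^{1/(2d)}$, and put

$$\Psi'=D^K_{\max\{a,a'\}}\Phi^K\in\mathcal F.$$

This response is obtained by damping $\Psi^\star$ by at most $a'$. The two parts of Lemma 3.2 give, for all $t$,

$$f_t(\Psi')\le f_t(\Psi^\star)+C\Lambda^2(j/T)^{1-\beta},\qquad f_t(\Psi')\le C\Lambda^{2d}(T/j)^\beta .$$

By the optimality of $\Psi^\star$,

$$\sum_{t\in E}f_t(\Psi^\star)\le\sum_{t\in E}f_t(\Psi')+\sum_{t\notin E}\big(f_t(\Psi')-f_t(\Psi^\star)\big)\le C\nu j^{1-\beta}.$$

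So the $j$th largest cost of $\Psi^\star$ is at most $C\nu j^{-\beta}$. Since $\beta\ge1/2$, we conclude that $\sum_tf_t(\Psi^\star)^2\le C\nu^2\log T$. The regret is therefore $O(\nu\log T)$. ∎

## A Technical Proofs

### A.1 Proof of Lemma 2.1

Let $e_t=x_t-x_t(\Phi^t)$. Then $e_1=0$. Since the trajectory of every response obeys the dynamics,

$$e_{t+1}=(A+BK_0)e_t+x_{t+1}(\Phi^t)-x_{t+1}(\Phi^{t+1}).$$

The responses do not depend on the noise, so the last difference has second moment at most $\|\Delta_t\|^2$. Choose $\theta\in(0,1)$ with $\|(A+BK_0)^i\|\le C\theta^i$. Then

$$(\mathbb E|e_t|^2)^{1/2}\le C\sum_{s<t}\theta^{t-s}\|\Delta_s\| .$$

Because $z_t=z_t(\Phi^t)+(e_t,K_0e_t)$ and $L_t\preceq I$,

$$\big(\mathbb E\,z_t^\top L_tz_t\big)^{1/2}\le\sqrt{f_t(\Phi^t)}+C\sum_{s<t}\theta^{t-s}\|\Delta_s\| .$$

Square and sum over $t$. By Cauchy–Schwarz, the squares of the last term sum to at most $C\sum_s\|\Delta_s\|^2$. ∎

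### A.2 Proof of Lemma 3.3

Since $V(L)\le V(I)$, we may assume that $\|\Phi^K\|^2_{L,\tau}\le V(I)$ and that $\tau$ exceeds a large constant. Take $\Lambda=\lceil\log\tau\rceil$, so that $\max\{2,d\}\le\Lambda\le\tau/2$. Let $a\in[1/\tau,1]$. By Lemma 3.2(i),

$$V(L)\le\|D^K_a\Phi^K\|_L^2\le\|\Phi^K\|_{L,\tau}^2+C\Lambda^2a+\sum_{i\ge\tau}\big|L^{1/2}(D_a^K\Phi^K)_i\big|^2.\tag{14}$$

We bound the tail by showing that the damped response is smooth on the circle.

Put $y=L^{1/2}\Phi^K$, $y^\circ=L^{1/2}\Phi^\circ$ and $p(\zeta)=\prod_j(1-\lambda_j\zeta)$. By Cramer's rule, $py$ is a polynomial of degree below $d$. Its coefficients are determined by those of $p$ and by $y_0,\dots,y_{d-1}$, and $|y_i|^2\le V(I)$ for $i<d$. They are therefore bounded independently of $K$. Write

$$L^{1/2}D^K_a\Phi^K=y^\circ+F,\qquad F=e^{-aG}(y-y^\circ).$$

The coefficients of $y^\circ$ decay at a fixed exponential rate, so it remains to treat $F$.

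Fix $\zeta$ on the circle and let $r=\min_j|1-\lambda_j\zeta|\le2$. On the disk $|\zeta'-\zeta|\le r/(4\Lambda)$,

$$1-\lambda_j\zeta'=(1-\lambda_j\zeta)(1+\xi_j),\qquad|\xi_j|\le\frac1{4\Lambda}.$$

It follows that $|\arg(1-\lambda_j\zeta')|\le\frac\pi2(1+\frac1{4\Lambda})$. So $G$ is analytic on this disk, and each of its terms has argument at most $\frac\pi2(1-\frac3{4\Lambda})$ in absolute value. Consequently

$$\operatorname{Re}G(\zeta')\ge\frac3{4\Lambda}\Big(\frac{9r}8\Big)^{-b}\ge\frac{r^{-b}}{2\Lambda},\qquad|p(\zeta')|\ge(r/2)^d .$$

For large $\tau$, the function $y^\circ$ is analytic and uniformly bounded on the same disk. Thus $|F(\zeta')|\le Cr^{-d}\exp(-ar^{-b}/(2\Lambda))$. Cauchy's estimate for the $\Lambda$th derivative gives

$$|F^{(\Lambda)}(\zeta)|\le C(4\Lambda^2)^\Lambda\,r^{-d-\Lambda}\exp\Big(-\frac{ar^{-b}}{2\Lambda}\Big).$$

Use $x^se^{-\gamma x}\le(s/\gamma)^s$ with $x=r^{-b}$, $\gamma=a/(2\Lambda)$ and $s=(d+\Lambda)/b\le4\Lambda$. Together with (5), this yields

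$$|F^{(\Lambda)}(\zeta)|\le C(4\Lambda^2)^\Lambda\big(8\Lambda^2/a\big)^{(d+\Lambda)/b}\le\big(C_1\Lambda^4/a\big)^{d+\Lambda},$$

where $C_1\ge1$ is independent of $K,L,a,\tau$ and $\zeta$.

Choose $a=2e^{d+1}C_1\Lambda^4/\tau$, which lies in $[1/\tau,1]$ for large $\tau$. For $i\ge\tau$, differentiating $\Lambda$ times multiplies $F_i$ by at least $(\tau/2)^\Lambda$. By Parseval's identity,

$$\Big(\sum_{i\ge\tau}|F_i|^2\Big)^{1/2}\le(\tau/2)^{-\Lambda}\big(C_1\Lambda^4/a\big)^{d+\Lambda}\le(\tau/2)^de^{-(d+1)\Lambda}\le\frac1\tau .$$

Substituting into (14) gives $V(L)\le\|\Phi^K\|_{L,\tau}^2+C\Lambda^6/\tau$. ∎

### A.3 Proof of Lemma 5.3

Since $H_{t+1}\preceq2H_t$, we have $\sigma_t\le2\operatorname{Tr}(H_{t+1}^{-1}L_t)$. Let $p>1$. In an eigenbasis of $H_{t+1}$, the diagonal entries of $L_t$ are nonnegative and sum to at most one. Jensen's inequality, followed by the convexity of $H\mapsto\operatorname{Tr}H^{1-p}$, gives

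$$\big(\operatorname{Tr}(H_{t+1}^{-1}L_t)\big)^p\le\operatorname{Tr}(H_{t+1}^{-p}L_t)\le\frac{\operatorname{Tr}H_t^{1-p}-\operatorname{Tr}H_{t+1}^{1-p}}{p-1}.$$

The right side telescopes to at most $n/(p-1)$. For the second claim, concavity of $\log\det$ gives

$$\operatorname{Tr}(H_{t+1}^{-1}L_t)\le\log\det H_{t+1}-\log\det H_t,$$

which telescopes to at most $n\log(1+T)$. ∎

### A.4 Proof of Lemma 6.2

Assume $\eta\le1/2$, and write $\mathbb E_t$ for the average over $\Psi\sim\pi_t$. Put

$$\bar f_t=\mathbb E_tf_t(\Psi),\qquad v_t=\mathbb E_t\|\Psi-\Phi^t\|_{L_t,t}^2,\qquad X_t=g_t(\Psi)-g_t(\Phi^t).$$

Since $f_t$ is a quadratic form, $f_t(\Phi^t)=\bar f_t-v_t$. The map $x\mapsto x+x^2/\nu$ is $3$-Lipschitz on $[0,\nu]$, so

$$|X_t|\le3\Big(\sqrt{f_t(\Psi)}+\sqrt{f_t(\Phi^t)}\Big)\|\Psi-\Phi^t\|_{L_t,t}.$$

It follows that

$$\mathbb E_tX_t^2\le36\nu v_t,\qquad\mathbb E_t|X_t|\le6\sqrt{\bar f_tv_t}.$$

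Also $|X_t|\le2\nu$, since both values of $g_t$ lie in $[0,2\nu]$.

Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get

$$\log\mathbb E_te^{-\eta g_t/\nu}\le-\frac\eta\nu\big(\mathbb E_tg_t-36\eta v_t\big).$$

The left sides sum to the logarithm of the uniform average of $\exp(-\eta\sum_tg_t/\nu)$ over $\mathcal F$. Hence, for every $\Psi\in\mathcal F$,

$$\sum_t\big(\mathbb E_tg_t-36\eta v_t\big)\le\sum_tg_t(\Psi)+\frac\nu\eta\log|\mathcal F|.\tag{15}$$

Next we bound the movement. We have $\pi_{t+1}=\pi_te^{-\eta X_t/\nu}/Z_t$, where $Z_t=\mathbb E_te^{-\eta X_t/\nu}\ge1/e$. Therefore

$$\|\Delta_t\|\le\sqrt\nu\,\|\pi_{t+1}-\pi_t\|_1\le2e\sqrt\nu\;\mathbb E_t\big|e^{-\eta X_t/\nu}-1\big|\le C\eta\sqrt{\bar f_tv_t/\nu}.$$

In particular,

$$\|\Delta_s\|^2\le C\eta v_s,\qquad\sqrt{f_t(\Phi^t)}\,\|\Delta_s\|\le C\eta\Big(v_s+\frac{\bar f_s^2+\bar f_t^2}{\nu}\Big).$$

Lemma 2.1 now gives, for a constant $C_2$ independent of $\eta$,

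$$J_T(\mathcal A)\le\sum_t(\bar f_t-v_t)+C_2\eta\sum_t\Big(v_t+\frac{\bar f_t^2}{\nu}\Big).$$

Take $\eta=1/(C_2+36)$. By Jensen's inequality, $\bar f_t+\bar f_t^2/\nu\le\mathbb E_tg_t$. The right side above is therefore at most the left side of (15), which proves the lemma. ∎
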